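\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=26mm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\LL}{\mathcal{L}^2}
\newcommand{\EF}{E^{\mathrm{F}}}
\newcommand{\Emf}{E^{\mathrm{mf}}}
\newcommand{\Es}{E^{*}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Optimal rates for finite-memory simulation of Volterra processes\\
with positive definite kernels, with application to\\
the stationary fractional Brownian motion kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
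Random Fourier features simulate a stochastic Volterra equation with a positive definite kernel with strong error $O(M^{-1/2})$, where $M$ is the number of features. We determine how far this rate can be improved. We consider scalar driftless equations on a fixed horizon, in continuous time, with a Lipschitz volatility that does not vanish at the starting point. Over Schoenberg's class $\Phi_d$ of normalized isotropic kernels that are positive definite in $\R^d$, the optimal worst-case root mean square error has order $M^{-1/2}$ for cosine sums, $M^{-(d-1)/2}$ for signed sums of real exponentials, and $M^{-d/2}$ for general schemes whose memory consists of $M$ linear factors or $M$ bits. Random Fourier features thus have the optimal worst-case order exactly when $d=1$. For $d\ge2$ the optimum is attained by random damped features with a multifactor control variate. Over $\Phi_\infty$ the optimal worst-case error is $\exp(-(\pi/2+o(1))\sqrt M)$, and signed sums of real exponentials attain it. For the stationary fractional Brownian motion (S-fBM) kernel such sums achieve the order $M^{-3/2}$, which is optimal when the correlation limit is shorter than the horizon.
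\end{abstract}

\section{Introduction}

Stochastic Volterra equations (SVEs) model systems that remember the whole past of their driving noise, rough volatility being a well-known example. We study the equation
\begin{equation}\label{eq:sve}
X_t=x_0+\int_0^tK(t-s)\,\sigma(s,X_s)\,dW_s,\qquad 0\le t\le1 .
\end{equation}
A direct discretization revisits every past increment at every step. Fast methods avoid this by summarizing the past in a small number $M$ of factors.

The multifactor method of Abi Jaber and El Euch (2019) and Alfonsi and Kebaier (2024) replaces a completely monotonic kernel by a positive sum of exponentials. For the fractional kernel, errors of order $e^{-c\sqrt M}$ were obtained by Bayer and Breneis (2023) and, in H\"older norms, by Corneille et al.\ (2026). Darrow (2026) found the sharp exponent for the uniform approximation of Laplace transforms of power-law densities by real exponentials.

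Zarhali and Langren\'e (2026) proposed to work with positive definite kernels instead. Let $\Phi_d$ be the set of continuous $K:[0,\infty)\to\R$ such that $K(\|\cdot\|)$ is positive definite in $\R^d$, normalized by $K(0)\le1$, and let $\Phi_\infty=\bigcap_d\Phi_d$. These classes decrease with $d$. The scheme of Zarhali and Langren\'e uses the random Fourier features (RFF) of Rahimi and Recht (2007). It applies to all of $\Phi_1$ and, with independent frequencies, has strong error $O(M^{-1/2})$. They argue that exponential sums cannot handle the kernels of $\Phi_\infty$ that are not completely monotonic, nor those of $\Phi_d\setminus\Phi_\infty$, such as the S-fBM kernel. That argument concerns positive weights. It leaves open which rate is achievable on each class, and by which method.

We answer this question. The optimal worst-case strong errors have the following orders, with weights of either sign allowed.
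\begin{center}
\begin{tabular}{lccc}
\toprule
Class & $M$ cosines & $M$ real exponentials & any scheme with memory $M$\\
\midrule
$\Phi_d$, $d<\infty$ & $M^{-1/2}$ & $M^{-(d-1)/2}$ & $M^{-d/2}$\\[2pt]
$\Phi_\infty$ & $M^{-1/2}$ & $e^{-(\pi/2+o(1))\sqrt M}$ & $e^{-(\pi/2+o(1))\sqrt M}$\\
\bottomrule
\end{tabular}
\end{center}
Each entry is both an upper and a lower bound. It holds for every continuous $\sigma$ that is Lipschitz in space and satisfies $\sigma(0,x_0)\ne0$. The notion of memory (Definition~\ref{def:mem}) covers linear lifts with $M$ factors and nonlinear algorithms that store $M$ bits. Our contributions are the following.
\begin{itemize}
\item We show that RFF have the best possible worst-case order on $\Phi_1$, and that no choice of frequencies or weights improves the worst-case order of cosine sums, even on $\Phi_\infty$.
\item For $d\ge2$ we construct random damped Fourier features with error $O(M^{-d/2})$ on $\Phi_d$. We prove a matching lower bound, and construct a single kernel that attains it for all $M$ up to a factor $\log^2M$.
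\item We find the exact exponent $\pi/2$ on $\Phi_\infty$.
\item We show that signed multifactor schemes achieve the order $M^{-3/2}$ for the S-fBM kernel. No scheme with memory $M$ has a better order when the correlation limit is shorter than the horizon.
\end{itemize}

Earlier rates beyond complete monotonicity need more regularity than positive definiteness provides. Jiang and Greengard (2022) treat a single Gaussian, and Huang et al.\ (2026) treat piecewise analytic spectral densities. Both deform the Fourier integral into the complex plane, as we do. Closest to our bound on $\Phi_d$ are DeVore and Temlyakov (1995) and Siegel and Xu (2022), where Maurey's sampling argument (Pisier, 1981) or a variant of it gains a factor $M^{-1/2}$ over linear approximation. This gives the rate $M^{-1/2-s}$ for univariate functions whose Fourier transform has $s$ moments. It explains our exponent away from the origin, but at the origin a kernel in $\Phi_d$ need not even be H\"older continuous.

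We use several other classical ideas: Blaschke products and the Takenaka--Malmquist basis (Walsh, 1935), exponentially clustered nodes (Newman, 1964; Ganelius, 1976; see also Darrow, 2026), and Hankel operators and all-pass functions as obstructions to model reduction (Glover, 1984). The order $M^{-3/2}$ caused by a kink is familiar from linear delay systems (Glover et al., 1991). We know of no earlier determination of the optimal rates over Schoenberg's classes.

Section~\ref{sec:main} defines the schemes, introduces the damped features and states the optimal rates. Section~\ref{sec:sfbm} treats the S-fBM kernel, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Finite-memory simulation of Volterra processes}\label{sec:main}

\subsection{Volterra processes and their kernels}

Let $W$ be a Brownian motion for a filtration $(\F_t)$, and let $x_0\in\R$. Throughout the paper we assume
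\[
\mathcal H:\qquad \sigma:[0,1]\times\R\to\R\ \text{is continuous},\quad|\sigma(t,x)-\sigma(t,y)|\le L|x-y|,\quad\sigma(0,x_0)\ne0 .
\]
For a continuous $G:[0,1]\to\R$, Picard iteration gives a unique solution $X^G$ of \eqref{eq:sve} with kernel $G$, and its moments are bounded on $[0,1]$. The strong error of a process $\hat X$ is
\[
\Err(K,\hat X)=\sup_{0\le t\le1}\|X^K_t-\hat X_t\|_{\LL},\qquad \|\xi\|_{\LL}=(\E\xi^2)^{1/2}.
\]
When a scheme has random features, they are independent of $W$ and $\Err$ is computed conditionally on them. Our lower bounds then hold for every realization of the features.

By Schoenberg (1938), $K$ belongs to $\Phi_d$, respectively $\Phi_\infty$, if and only if
\begin{equation}\label{eq:sch}
K(t)=\int\Omega_d(rt)\,\mu(dr),\qquad\text{respectively}\qquad K(t)=\int e^{-xt^2}\mu(dx),
\end{equation}
for a positive measure $\mu$ on $[0,\infty)$ of mass at most one. Here $\Omega_d(u)=\Gamma(d/2)(2/u)^{d/2-1}J_{d/2-1}(u)$ is the characteristic function of one coordinate of a uniform point on the unit sphere of $\R^d$. We write
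\[
\beta=\frac{d-1}2,\qquad \ee_z(t)=e^{-zt},\qquad \|f\|_{(a,b)}=\|f\|_{L^2(a,b)} .
\]

\subsection{Simulation schemes and their memory}

A \emph{Fourier scheme} of size $M$ is a process $X^G$ with $G(t)=\sum_{m\le M}a_m\cos(\eta_mt)$ and $a_m,\eta_m\in\R$. The RFF scheme is the case where $a_m=K(0)/M$ and the $\eta_m$ are sampled from the spectral law of $K$. A \emph{multifactor scheme} of size $M$ is a process $X^G$ with $G(t)=\sum_{m\le M}a_me^{-x_mt}$, $a_m\in\R$ and $x_m\ge0$. Both belong to a much larger family.

\begin{defn}\label{def:mem}
Let $\hat X$ be a jointly measurable process with bounded second moments. Its forward curve at time $\tau$ is the random element $t\mapsto\E[\hat X_t\mid\F_\tau]$ of $L^2(\tau,1)$. We say that $\hat X$ has \emph{memory $M$ at time $\tau$} if this curve lies almost surely in a fixed union of at most $2^M$ affine subspaces of dimension at most $M$. It has \emph{memory $M$} if this holds for all $\tau\in(0,1)$.
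\end{defn}

Any linear lift $\hat X_t=f_0(t)+\sum_{m\le M}f_m(t)N^m_t$, with bounded deterministic $f_m$ and square integrable martingales $N^m$, has memory $M$. Multifactor and Fourier schemes of size $M$ therefore have memory $M$ and $2M$ respectively. Now consider an arbitrary algorithm whose outputs after time $\tau$ depend only on $M$ bits stored at time $\tau$ and on later Brownian increments. Its forward curve takes at most $2^M$ values, so it has memory $M$ at time $\tau$. Each of our lower bounds for general schemes uses Definition~\ref{def:mem} at a single time $\tau$, independent of $M$.

We denote by $\EF_M(K)$, $\Emf_M(K)$ and $\Es_M(K)$ the infimum of $\Err(K,\hat X)$ over Fourier schemes of size $M$, multifactor schemes of size $M$, and processes with memory $M$. In each case the scheme may be tuned to $K$ and $\sigma$.

\subsection{Damped Fourier features representation}

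For $d\ge2$, a kernel in $\Phi_d$ is a mixture of damped oscillations in which weak damping is rare. The following formula is proved in Appendix~\ref{app:up}.

\begin{prop}\label{prop:rep}
Let $d\ge2$ and $K\in\Phi_d$, with $\mu$ as in \eqref{eq:sch}. Put $c_d=\Gamma(d/2)/(\sqrt\pi\,\Gamma(\beta))$. Then for $t\ge0$,
\[
K(t)=\int e^{i\beta\varphi}\exp(-re^{i\varphi}t)\,\varpi(dr,d\varphi),\qquad
\varpi(dr,d\varphi)=c_d(2\cos\varphi)^{\beta-1}\mathbf 1_{\{|\varphi|<\pi/2\}}\,\mu(dr)\,d\varphi .
\]
\end{prop}

Strongly damped oscillations are well approximated by real exponentials, so we sample only what these leave over. For a finite set $\Lambda\subset[1,\infty)$, let $P$ be the orthogonal projector of $L^2(0,\infty)$ onto the span of $\{\ee_\lambda:\lambda\in\Lambda\}$. For bounded $f$ and $\Re z\ge0$, put
\[
Qf=\ee_{-1}\,P(\ee_1f),\qquad b_\lambda(z)=\frac{z-\lambda}{z+\lambda},\qquad B=\prod_{\lambda\in\Lambda}b_\lambda,\qquad\rho(z)=\frac{|B(1+z)|}{\sqrt{1+\Re z}} .
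\]
Thus $Qf$ is a weighted least squares fit of $f$ by exponentials with rates $\lambda-1\ge0$. Lemma~\ref{lem:proj} shows that $\rho(z)$ controls the error of this fit for $f=\ee_z$.

\begin{algo}[Random damped Fourier features]\label{algo}
The inputs are $M$ and $K\in\Phi_d$, with $d\ge2$.
\begin{enumerate}
\item For each $j\in\mathbb Z$ with $M2^j\ge1$, choose $\lfloor M/(4+4j^2)\rfloor$ distinct points in $[M2^j,M2^{j+1})$. Let $\Lambda$ be the set of all these points.
\item Put $V=\int\rho(re^{i\varphi})\,\varpi(dr,d\varphi)$. Draw $M$ independent pairs $(r_m,\varphi_m)$ from the law $V^{-1}\rho(re^{i\varphi})\,\varpi(dr,d\varphi)$, and put $z_m=r_me^{i\varphi_m}$.
\item Define the following kernel, omitting the sum if $V=0$:
\begin{equation}\label{eq:G}
G_M=QK+\frac1M\sum_{m=1}^M\Re\Big[\frac{Ve^{i\beta\varphi_m}}{\rho(z_m)}\,(\ee_{z_m}-Q\ee_{z_m})\Big].
\end{equation}
\item Write $G_M=\Re\sum_ka_k\ee_{\zeta_k}$, where $\zeta_k$ runs over the $\lambda-1$ and the $z_m$. Output $X^{G_M}=x_0+\Re\sum_ka_kY^k$, where $Y^k_0=0$ and $dY^k_t=-\zeta_kY^k_t\,dt+\sigma(t,X^{G_M}_t)\,dW_t$.
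\end{enumerate}
\end{algo}

Since $\sum_{j\in\mathbb Z}(1+j^2)^{-1}<4$, the set $\Lambda$ has at most $M$ points. It depends neither on $K$ nor on $d$. The scheme has at most $3M$ real factors. Once the features are computed, a time step costs $O(M)$ operations, as for RFF.

\subsection{Quantitative estimates}

The next theorem is proved in Appendix~\ref{app:up}.

\begin{thm}\label{thm:up}
Assume $\mathcal H$ and let $d\ge2$. There are $C$ and $M_0$, depending only on $(d,\sigma,x_0)$, such that for all $K\in\Phi_d$ and $M\ge M_0$, Algorithm~\ref{algo} satisfies
\[
\Err(K,X^{QK})\le CM^{-(d-1)/2},\qquad\E\big[\Err(K,X^{G_M})^2\big]\le CM^{-d}.
\]
\end{thm}

The multifactor part acts as a control variate, and its rate is multiplied by the Monte Carlo rate. The following result, proved in Appendix~\ref{app:low}, shows that none of these rates can be improved.

\begin{thm}\label{thm:d}
Assume $\mathcal H$ and let $1\le d<\infty$. The following claims hold with positive constants depending only on $(d,\sigma,x_0)$.
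\begin{enumerate}
\item For all $M\ge1$,
\[
\sup_{K\in\Phi_d}\EF_M(K)\asymp M^{-1/2},\qquad
\sup_{K\in\Phi_d}\Emf_M(K)\asymp M^{-(d-1)/2},\qquad
\sup_{K\in\Phi_d}\Es_M(K)\asymp M^{-d/2}.
\]
\item There is one kernel $K\in\Phi_d$ such that $\Es_M(K)\ge cM^{-d/2}(\log M)^{-2}$ for all $M\ge2$.
\end{enumerate}
\end{thm}

In the worst case, Fourier schemes beat multifactor schemes for $d=1$, tie with them for $d=2$, and lose for $d\ge3$. Neither family is optimal for $2\le d<\infty$. There, Algorithm~\ref{algo} lowers the number of factors needed for accuracy $\varepsilon$ from the order $\varepsilon^{-2}$ of RFF to the order $\varepsilon^{-2/d}$.

\subsection{Kernels that are positive definite in every dimension}

On $\Phi_\infty$, oscillating factors no longer improve the leading exponent. The proof is in Appendix~\ref{app:inf}.

\begin{thm}\label{thm:inf}
Assume $\mathcal H$. Then $\sup_{K\in\Phi_\infty}\EF_M(K)\asymp M^{-1/2}$, whereas, as $M\to\infty$,
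\[
e^{-(\frac\pi2+o(1))\sqrt M}\le\sup_{K\in\Phi_\infty}\Es_M(K)\le\sup_{K\in\Phi_\infty}\Emf_M(K)\le CM^{1/4}e^{-\frac\pi2\sqrt M}.
\]
The upper bound is achieved with rates $x_m$ that do not depend on $K$.
\end{thm}

Hence $(4/\pi^2+o(1))\log^2(1/\varepsilon)$ factors are necessary and sufficient for accuracy $\varepsilon$ on $\Phi_\infty$. The upper bound covers the exponential power and generalized Cauchy kernels with exponent in $(1,2]$, which Zarhali and Langren\'e (2026, Section~2.5) give as examples beyond the reach of positive exponential sums.

\section{The stationary fractional Brownian motion kernel}\label{sec:sfbm}

After its variance is absorbed into $\sigma$, the S-fBM kernel of Wu et al.\ (2022) is
\[
K_{H,T}(t)=\big(1-(t/T)^{2H}\big)_+,\qquad0<H\le\tfrac12,\quad T>0 .
\]
It is convex and nonincreasing, and has a kink at the correlation limit $T$. The next result is proved in Appendix~\ref{app:sfbm}.

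\begin{thm}\label{thm:sfbm}
Assume $\mathcal H$. The following claims hold for all $M\ge1$.
\begin{enumerate}
\item Every continuous, convex, nonincreasing $K:[0,1]\to[0,1]$ satisfies $\Emf_M(K)\le CM^{-3/2}$, where $C$ depends only on $(\sigma,x_0)$. In particular, this holds for $K_{H,T}$ uniformly in $H$ and $T$.
\item If $T<1$, then $\Es_M(K_{H,T})\ge cM^{-3/2}$, where $c>0$ depends only on $(H,T,\sigma,x_0)$.
\end{enumerate}
\end{thm}

Compact support is thus no obstacle to multifactor schemes with signed weights, and the bound does not deteriorate as $H\to0$.

\section{Conclusion and prospects}\label{sec:conc}

The worst-case order of the RFF scheme cannot be improved if the kernel is only known to be positive definite on the line. Each further dimension of positive definiteness is worth exactly one more factor $M^{-1/2}$, and damped features realize this gain.

Our results measure the error caused by finite memory. They do not include the time discretization error, the cost of computing the features, or rounding errors due to signed weights, and we have not tested the scheme numerically. Definition~\ref{def:mem} does not cover all nonlinear diffusions with $M$ coordinates stored to infinite precision. It would be interesting to find the optimal weak rates, and to describe the transition from Theorem~\ref{thm:d} to Theorem~\ref{thm:inf} when $d$ grows with $M$.

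\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Abi Jaber, E. and El Euch, O. (2019). Multifactor approximation of rough volatility models. \emph{SIAM J. Financial Math.}, 10.
\item Alfonsi, A. and Kebaier, A. (2024). Approximation of stochastic Volterra equations with kernels of completely monotone type. \emph{Math. Comp.}, 93.
\item Bayer, C. and Breneis, S. (2023). Markovian approximations of stochastic Volterra equations with the fractional kernel. \emph{Quant. Finance}, 23.
\item Corneille, N., Kirchner, K. and Pezzoli Frigerio, P. (2026). Convergence in H\"older norms for Markovian approximations of stochastic Volterra equations. arXiv:2609.17472.
\item Darrow, D. (2026). Sharp Gaussian approximation on the line. arXiv:2612.31705.
\item DeVore, R. and Temlyakov, V. (1995). Nonlinear approximation by trigonometric sums. \emph{J. Fourier Anal. Appl.}, 2.
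\item Ganelius, T. (1976). Rational approximation in the complex plane and on the line. \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.}, 2.
\item Glover, K. (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control}, 39.
\item Glover, K., Lam, J. and Partington, J. (1991). Rational approximation of a class of infinite-dimensional systems: the $L_2$ case. In \emph{Progress in Approximation Theory}. Academic Press.
\item Huang, Z., Ding, Z., Wang, K., Kaye, J., Li, X. and Lin, L. (2026). Provably efficient long-time exponential decompositions of non-Markovian Gaussian baths. arXiv:2603.25708.
\item Jiang, S. and Greengard, L. (2022). Approximating the Gaussian as a sum of exponentials and its applications to the fast Gauss transform. \emph{Commun. Comput. Phys.}, 31.
\item Newman, D. J. (1964). Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11.
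\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}.
\item P\'olya, G. (1949). Remarks on characteristic functions. \emph{Proc. Berkeley Symp. Math. Statist. Probab.}
\item Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. \emph{Adv. Neural Inf. Process. Syst.}, 20.
\item Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39.
\item Siegel, J. and Xu, J. (2022). High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. \emph{Appl. Comput. Harmon. Anal.}, 58.
\item Walsh, J. L. (1935). \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. Amer. Math. Soc.
\item Wu, P., Muzy, J.-F. and Bacry, E. (2022). From rough to multifractal volatility: the log S-fBM model. \emph{Physica A}, 604.
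\item Zarhali, O. and Langren\'e, N. (2026). Fast simulation of Volterra processes using random Fourier features with application to the log-stationary fractional Brownian motion. arXiv:2603.02946.
\end{list}}

\appendix

\section{Supporting results}

Positive constants $c,C$ may differ between occurrences. Unless stated otherwise, they depend only on $(d,\sigma,x_0)$. We write $X=X^K$ and $\sigma_s=\sigma(s,X_s)$, and take $L>0$. For operators, $\|\cdot\|$ and $\|\cdot\|_\HS$ denote the operator and Hilbert--Schmidt norms. The three minimal errors are nonincreasing in $M$, and are bounded uniformly over $|K|\le1$ (take $G=0$). It therefore suffices to prove the theorems for large $M$.

The first lemma converts kernel errors into strong errors. Part (b) is standard; compare Alfonsi and Kebaier (2024).

\begin{lem}\label{lem:stab}
There are $\ell\in(0,1/3]$ and $c_0,\delta_0,c,C>0$, depending only on $(\sigma,x_0)$, such that the following hold for all continuous $K,G$ with $|K|\le1$.
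\begin{enumerate}
\item[(a)] For $t\le1$, $\E\sigma_t^4\le C$ and $\|X_t-x_0\|_{\LL}\le C\|K\|_{(0,t)}$. For $t\le\ell$, $|\sigma(t,x_0)|\ge c_0$ and $\|\sigma_t\|_{\LL}\ge c_0$.
\item[(b)] If $\|K-G\|_{(0,1)}\le\delta_0$ or $|G|\le1$, then $\Err(K,X^G)\le C\|K-G\|_{(0,1)}$.
\item[(c)] $\Err(K,X^G)\ge c\min(1,\|K-G\|_{(0,\ell)})$.
\end{enumerate}
\end{lem}

\begin{proof}
The Burkholder--Davis--Gundy inequality at fixed $t$ and Gr\"onwall's lemma give the fourth moment bound. It\^o's isometry then gives the bound on $X_t-x_0$. Hence $\|\sigma_t-\sigma(t,x_0)\|_{\LL}\le C\sqrt t$, and the rest of (a) follows from $\mathcal H$.

Put $\Delta(t)=\|X_t-X^G_t\|_{\LL}$, $\Err=\sup\Delta<\infty$, $v(s)=\|\sigma(s,X^G_s)\|_{\LL}$ and $J(t)^2=\int_0^t(K-G)^2(t-s)v(s)^2ds$. From
\[
X_t-X^G_t=\int_0^t(K-G)(t-s)\sigma(s,X^G_s)\,dW_s+\int_0^tK(t-s)\big(\sigma_s-\sigma(s,X^G_s)\big)dW_s
\]
we get $|\Delta(t)-J(t)|\le L\|\Delta\|_{(0,t)}$. Since $v\le C+L\Err$, Gr\"onwall's lemma yields $\Err\le C(1+\Err)\|K-G\|_{(0,1)}$. If $\|K-G\|_{(0,1)}$ is small, the term $\Err$ on the right can be absorbed. If $|G|\le1$, then $\Err\le C$ by (a). This proves (b).

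For (c) we may assume $\Err\le c_0/(2L)$. Then $v\ge c_0/2$ on $[0,\ell]$, so $\frac{c_0}2\|K-G\|_{(0,\ell)}\le J(\ell)\le(1+L)\Err$.
\end{proof}

By the Paley--Wiener theorem, the Laplace transform identifies $L^2(0,\infty)$ with the Hardy space $H^2$ of the right half-plane. Multiplying Laplace transforms by $B$ therefore defines an isometry $U$ of $L^2(0,\infty)$. The following identity is classical.

\begin{lem}\label{lem:proj}
For $\Re z>0$ we have $\ee_z-P\ee_z=B(z)\,U\ee_z$. Consequently $\|\ee_z-Q\ee_z\|_{(0,1)}\le2\rho(z)$ for $\Re z\ge0$.
\end{lem}

\begin{proof}
The identity is trivial for $z\in\Lambda$. Otherwise, $\ee_z-B(z)U\ee_z$ has Laplace transform $w\mapsto(1-B(z)B(w))/(w+z)$. This function is regular at $-z$ because $B(-z)=1/B(z)$. It vanishes at infinity and has only simple poles, located in $-\Lambda$. So $\ee_z-B(z)U\ee_z$ lies in the range of $P$. Also, $U\ee_z$ is orthogonal to this range, since its transform vanishes on $\Lambda$. This proves the identity. Finally,
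\begin{equation}\label{eq:QP}
\|f-Qf\|_{(0,1)}\le e\,\|\ee_1f-P(\ee_1f)\|_{(0,\infty)},
\end{equation}
and for $f=\ee_z$ the right side equals $e\rho(z)/\sqrt2\le2\rho(z)$.
\end{proof}

The last lemma says that a forward curve spread over many more than $M$ directions cannot be stored in memory $M$.

\begin{lem}\label{lem:mem}
There are $C_0,c>0$, depending only on $(\sigma,x_0)$, with the following property. Let $K$ be continuous with $|K|\le1$, let $0<\tau\le\ell$, and let $I\subset(\tau,1)$ be an interval. Define
\[
A:L^2(0,\tau)\to L^2(I),\qquad Af(t)=\int_0^\tau K(t-s)f(s)\,ds,
\]
and let $\Pi$ be an orthogonal projector of $L^2(I)$. If $\|\Pi A\|_\HS^2\ge C_0M\|\Pi A\|^2$, then $\Es_M(K)\ge c\|\Pi A\|_\HS$.
\end{lem}

\begin{proof}
Put $S=\Pi A$, which we may assume nonzero. Let $\hat X$ have memory $M$ at time $\tau$. Subtract $x_0$ from the forward curves of $X$ and $\hat X$, restrict them to $I$ and apply $\Pi$. Call the results $Y$ and $\hat Y$. Then
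\[
Y=\int_0^\tau\Pi K(\cdot-s)\,\sigma_s\,dW_s,
\]
and $\hat Y$ lies in a fixed union of at most $2^M$ linear subspaces of dimension at most $M+1$. Let $P_k$ be the orthogonal projectors onto them. Conditional expectation is a contraction, so
\begin{equation}\label{eq:pyth}
\Err(K,\hat X)^2\ge\E\|Y-\hat Y\|^2\ge\E\|Y\|^2-\E\max_k\|P_kY\|^2 .
\end{equation}
Write $Y=Y'+Y''$, where $Y'$ is defined like $Y$ with $\sigma_s\mathbf 1_{\{|\sigma_s|\le R\}}$ in place of $\sigma_s$. It\^o's isometry and Lemma~\ref{lem:stab}(a) give $\E\|Y\|^2\ge c_0^2\|S\|_\HS^2$ and $\E\|Y''\|^2\le CR^{-2}\|S\|_\HS^2$.

Let $v=R^2\|S\|^2$. For $g\in L^2(I)$, the stochastic integral $\langle Y',g\rangle$ has bracket at most $R^2\|S^*g\|^2\le v\|g\|^2$. Hence $\E e^{\langle Y',g\rangle}\le e^{v\|g\|^2/2}$. Take $g=\gamma/\sqrt{2v}$ and average over a standard Gaussian vector $\gamma$ in the range of $P_k$. This gives
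\[
\E\exp\big(\|P_kY'\|^2/(4v)\big)\le\E e^{\|\gamma\|^2/4}\le2^{(M+1)/2}\le2^M .
\]
Summing over $k$ and using Jensen's inequality, we get $\E\max_k\|P_kY'\|^2\le4v\log4^M\le6vM$. So \eqref{eq:pyth} gives
\[
\Err(K,\hat X)^2\ge(c_0^2-2CR^{-2})\|S\|_\HS^2-12R^2M\|S\|^2 .
\]
Choose $R$ with $2CR^{-2}\le c_0^2/2$, and take $C_0=48R^2/c_0^2$.
\end{proof}

\section{Error of the damped Fourier features scheme}\label{app:up}

\subsection{Proof of Proposition~\ref{prop:rep}}

Poisson's integral reads $\Omega_d(u)=c_d\int_{-1}^1e^{iux}(1-x^2)^{\beta-1}dx$. The integrand is holomorphic in the upper half-plane. Small arcs around $\pm1$ contribute nothing in the limit, because $\beta>0$. We may thus integrate along $x=ie^{i\varphi}$, with $\varphi$ going from $\pi/2$ to $-\pi/2$. There $1-x^2=2e^{i\varphi}\cos\varphi$ and $dx=-e^{i\varphi}d\varphi$, so
\[
\Omega_d(u)=c_d\int_{-\pi/2}^{\pi/2}\exp(-ue^{i\varphi})\,e^{i\beta\varphi}(2\cos\varphi)^{\beta-1}d\varphi .
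\]
Inserting this in \eqref{eq:sch} proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:up}}

Define the damping ratio $\theta(z)=\Re z/|z|$, with $\theta(0)=1$. The point of the next bound is that it is uniform in $|z|$.

\begin{lem}\label{lem:rho}
Let $\Lambda$ be as in Algorithm~\ref{algo} and let $p\ge1$. Then $\rho(z)\le C_p(1+M\theta(z))^{-p}$ for $\Re z\ge0$, where $C_p$ depends only on $p$.
\end{lem}

\begin{proof}
Put $x=1+\Re z$, $r=|1+z|$ and $y=Mx/r$. Then $y\ge M\theta(z)$, so it suffices to show that $\rho(z)\le C_p(1+y)^{-p}$. Since $\rho(z)\le x^{-1/2}\le1$, we may assume $y\ge2$ and $x\le y^{2p}$.

Choose $j$ with $r\le M2^j<2r$. Then $M2^j\ge1$. Since $r/M=x/y\in[y^{-1},y^{2p-1}]$, we also have $|j|\le2p\log_2y$. Each point $\lambda$ of the $j$th block lies in $[r,4r]$, so
\[
|b_\lambda(1+z)|^2=1-\frac{4\lambda x}{|1+z+\lambda|^2}\le1-\frac{4\lambda x}{(r+\lambda)^2}\le1-\frac{16x}{25r}\le e^{-x/(2r)} .
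\]
The block has at least $M/(4+4j^2)-1$ points, and the other factors of $B$ have modulus at most one. Hence
\[
\rho(z)\le\exp\Big(\frac14-\frac{y}{16(1+4p^2\log_2^2y)}\Big)\le C_p(1+y)^{-p}.\qedhere
\]
\end{proof}

Since $\theta(re^{i\varphi})\ge\cos\varphi$, Lemma~\ref{lem:rho} with $p=\beta+1$ gives
\[
V\le C\int_{-\pi/2}^{\pi/2}\frac{(\cos\varphi)^{\beta-1}\,d\varphi}{(1+M\cos\varphi)^{\beta+1}}
\le C\int_0^\infty\frac{u^{\beta-1}\,du}{(1+Mu)^{\beta+1}}\le CM^{-\beta}.
\]
After multiplication by $\ee_1$, the formula of Proposition~\ref{prop:rep} is a Bochner integral in $L^2(0,\infty)$, so $Q$ can be applied under the integral sign. The $M$ summands in \eqref{eq:G} are therefore independent with mean $K-QK$. By Lemma~\ref{lem:proj}, each has norm at most $2V$ in $L^2(0,1)$. Consequently
\[
\|K-QK\|_{(0,1)}\le2V,\qquad\|K-G_M\|_{(0,1)}\le4V,\qquad\E\|K-G_M\|_{(0,1)}^2\le4V^2/M .
\]
These bounds also hold if $V=0$, since then $K=QK$. For $M\ge M_0$ we have $4V\le\delta_0$, and Lemma~\ref{lem:stab}(b) completes the proof.\qed

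\section{Proof of Theorem~\ref{thm:d}}\label{app:low}

\subsection{Upper bounds}

For $K\in\Phi_1$, the RFF kernel $G$ with $M$ independent frequencies satisfies $|G|\le1$ and $\E\|K-G\|_{(0,1)}^2\le1/M$. Lemma~\ref{lem:stab}(b) gives $\Es_{2M}(K)\le\EF_M(K)\le CM^{-1/2}$ on $\Phi_1$, and hence on every smaller class. The choice $G=0$ gives $\Emf_M(K)\le C$. For $d\ge2$, Theorem~\ref{thm:up} gives $\Emf_M(K)\le CM^{-\beta}$ and $\Es_{3M}(K)\le CM^{-d/2}$.

\subsection{Lower bound for Fourier schemes}

Let $K=\ee_r$ with $r=32M/\ell$. This kernel lies in $\Phi_\infty$ by \eqref{eq:levy} below. For a function $f$, let $T_f$ be the operator on $L^2(0,\ell)$ with kernel $f(|t-s|)$. Then $\|T_K\|\le2/r$ and
\[
\|T_K\|_\HS^2=2\int_0^\ell(\ell-u)e^{-2ru}du\ge\frac\ell{2r}.
\]
If $G$ is a sum of $M$ cosines, then $T_G$ has rank at most $2M$. Hence
\[
2\ell\|K-G\|_{(0,\ell)}^2\ge\|T_K-T_G\|_\HS^2\ge\|T_K\|_\HS^2-2M\|T_K\|^2\ge\frac\ell{4r}.
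\]
Lemma~\ref{lem:stab}(c) gives $\EF_M(K)\ge cM^{-1/2}$. This also completes the proof of the first claim of Theorem~\ref{thm:inf}.

\subsection{Lower bound for multifactor schemes}

The classical expansion of Bessel functions gives, for some $\kappa_d>0$,
\begin{equation}\label{eq:bes}
\Omega_d(u)=\kappa_du^{-\beta}\cos(u-\pi\beta/2)+O(u^{-\beta-1}),\qquad u\ge1 .
\end{equation}
Let $K(t)=\Omega_d(8\pi Mt/\ell)$, and divide $[\ell/2,\ell]$ into $2M$ equal intervals. Each is a full period of the cosine. For large $M$ we therefore have $K\ge cM^{-\beta}$ on a third of each interval, and $K\le-cM^{-\beta}$ on another third.

A sum $G$ of $M$ real exponentials either vanishes identically or has at most $M-1$ real zeros. So it does not change sign on at least $M$ of the intervals. On a third of each of those, $|K-G|\ge cM^{-\beta}$. Thus $\|K-G\|_{(0,\ell)}\ge cM^{-\beta}$, and Lemma~\ref{lem:stab}(c) gives $\Emf_M(K)\ge cM^{-\beta}$.

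\subsection{Lower bound for schemes with memory $M$}

Take $\tau=\ell$ and $I=(2\ell,3\ell)$. Let $A_n$ be the operator of Lemma~\ref{lem:mem} for the kernel
\[
K_n(t)=\frac1n\sum_{k=n+1}^{2n}\Omega_d(2\pi kt/\ell),
\]
which belongs to $\Phi_d$. We claim that for all $n$ larger than some $n_0$,
\begin{equation}\label{eq:An}
\|A_n\|\le Cn^{-(d+1)/2},\qquad\|A_n\|_\HS\asymp n^{-d/2}.
\end{equation}
By \eqref{eq:bes}, uniformly for $u\in[\ell,3\ell]$,
\[
K_n(u)=u^{-\beta}p_n(u)+O(n^{-\beta-1}),\qquad p_n(u)=\sum_{k=n+1}^{2n}a_k\cos\Big(\frac{2\pi ku}\ell-\frac{\pi\beta}2\Big),\qquad a_k\asymp n^{-\beta-1}.
\]
The remainder contributes $O(n^{-(d+1)/2})$ to both norms. The operator with kernel $p_n(t-s)$ is a convolution on a circle of length $\ell$. Its nonzero singular values are the numbers $\ell a_k/2$, each counted twice, so it satisfies \eqref{eq:An}. Multiplying its kernel by $(t-s)^{-\beta}$ changes the Hilbert--Schmidt norm by a factor bounded above and below. For the operator norm, use the binomial series
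\[
(t-s)^{-\beta}=\sum_{l\ge0}\frac{\beta(\beta+1)\cdots(\beta+l-1)}{l!}\,s^l\,t^{-\beta-l}.
\]
Each term acts by composition with two multiplication operators. Since $s\le\ell$ and $t\ge2\ell$, the operator norm is multiplied by at most $(2\ell-\ell)^{-\beta}$. This proves \eqref{eq:An}.

Apply Lemma~\ref{lem:mem} with $\Pi$ the identity and $n$ a large constant multiple of $M$. It gives $\Es_M(K_n)\ge cM^{-d/2}$, which completes the proof of the first claim.

\subsection{A single kernel}

Let $K=\sum_{j\ge1}w_jK_{q^j}\in\Phi_d$, where $w_j=1/(j(j+1))$ and the integer $q>\max(n_0,2)$ is chosen below. Fix $j\ge2$ and put $n=q^j$. Split $K=K^-+w_jK_n+K^+$, where $K^-$ collects the indices below $j$ and $K^+$ those above. Split the associated operator accordingly as $A=A^-+w_jA_n+A^+$. By \eqref{eq:An}, with $C$ independent of $q$,
\[
\|A^+\|_\HS\le Cq^{-1/2}w_jn^{-d/2},\qquad\|A^+\|\le Cw_jn^{-(d+1)/2}.
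\]
Let $R=4\pi n/(q\ell)$ and $D=\lceil6R\rceil$. All derivatives of $\Omega_d$ are bounded by one, so the $D$th derivative of $K^-$ is bounded by $R^D$. On $[0,1]$, the kernel $K^-$ is therefore within $R^D/D!\le2^{-D}$ of a polynomial of degree less than $D$.

Let $\Pi$ project onto the orthogonal complement of these polynomials in $L^2(I)$. Then $\|\Pi A^-\|_\HS\le2^{-D}$ and
\[
\|\Pi A_n\|_\HS^2\ge\|A_n\|_\HS^2-D\|A_n\|^2\ge(c-C/q)\,n^{-d}.
\]
Fix $q$ large enough. Then for all large $j$,
\[
\|\Pi A\|_\HS\ge cw_jn^{-d/2},\qquad\|\Pi A\|\le Cw_jn^{-(d+1)/2}.
\]
Given a large $M$, take the least $j$ with $q^j\ge C_1M$, where $C_1$ is a large constant. Lemma~\ref{lem:mem} gives $\Es_M(K)\ge cw_jn^{-d/2}\ge cM^{-d/2}(\log M)^{-2}$.\qed

\section{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

\subsection{A Blaschke product with clustered zeros}

For $0<\vartheta\le\pi/2$, put $h_\vartheta(v)=\operatorname{artanh}(\cos\vartheta/\cosh v)$. A direct computation gives
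\begin{equation}\label{eq:bh}
|b_\lambda(re^{\pm i\vartheta})|=\exp\big(-h_\vartheta(\log(r/\lambda))\big).
\end{equation}
The function $h_\vartheta(v)$ is even in $v$, and decreases in $|v|$ and in $\vartheta$. Moreover $h_\vartheta(v)\asymp e^{-|v|}$, uniformly for $\vartheta\in[\pi/6,\pi/3]$.

\begin{lem}\label{lem:pot}
Let $\vartheta\in[\pi/6,\pi/3]$, $\alpha=1-2\vartheta/\pi$ and $S(w)=\sum_{j=1}^nh_\vartheta(w-\pi\sqrt j)$. With an absolute constant $C$,
\[
S(w)\le\alpha w_++C\quad(w\in\R),\qquad S(w)\ge\alpha w-C-C\sqrt n\,e^{w-\pi\sqrt n}\quad(w\le\pi\sqrt n).
\]
\end{lem}

\begin{proof}
The derivative $\partial_\vartheta h_\vartheta(v)=-\sin\vartheta\cosh v/(\sinh^2v+\sin^2\vartheta)$ has integral $-\pi$ over $\R$, and $h_{\pi/2}=0$. So $\int h_\vartheta=\pi(\pi/2-\vartheta)=\pi^2\alpha/2$. The function $y\mapsto h_\vartheta(w-\pi\sqrt y)$ has total variation at most $2h_\vartheta(0)$. Comparing the sum with an integral gives
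\[
S(w)=\frac2{\pi^2}\int_0^{\pi\sqrt n}h_\vartheta(w-v)\,v\,dv+O(1).
\]
The upper bound follows from $v\le w_++|v-w|$. For the lower bound, note that $\frac2{\pi^2}\int_\R h_\vartheta(w-v)v\,dv=\alpha w$ by symmetry. The range $v<0$ contributes a negative amount, and the range $v>\pi\sqrt n$ contributes at most $C\sqrt n\,e^{w-\pi\sqrt n}$.
\end{proof}

\subsection{Upper bound}

Let $n\ge16$ and $\vartheta=\pi/4+n^{-1/2}$. Let $\Lambda$ consist of the points $e^{\pi(\sqrt n-\sqrt j)}$, $1\le j\le n$, together with $\lceil C_2\sqrt n\,\rceil$ further points of $[1,2]$.

Suppose that $z=0$ or $|\arg z|\le\vartheta$. Put $\zeta=1+z$ and $w=\pi\sqrt n-\log|\zeta|$. Then $|\arg\zeta|\le\vartheta$ and $w\le\pi\sqrt n$. By \eqref{eq:bh}, monotonicity in the angle and Lemma~\ref{lem:pot},
\[
-\log|B(\zeta)|\ge S(w)+cC_2\sqrt n/|\zeta|\ge\alpha w-C\ge w/2-C-2,
\]
provided the absolute constant $C_2$ is large enough. Since $\Re\zeta\ge|\zeta|/2$, we obtain
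\[
\rho(z)\le C|\zeta|^{-1/2}e^{-w/2}=Ce^{-\pi\sqrt n/2}.
\]

We have $e^{-u^2}=(2i\sqrt\pi)^{-1}\int_{i\R}e^{z^2/4-zu}dz$. For $u\ge0$ the contour can be turned onto the rays $\arg z=\pm\vartheta$, because $\vartheta>\pi/4$. On these rays,
\[
\frac1{2\sqrt\pi}\int|e^{z^2/4}|\,|dz|=|\cos2\vartheta|^{-1/2}\le n^{1/4}.
\]
By \eqref{eq:sch}, every $K\in\Phi_\infty$ is thus an integral of functions $\ee_z$, with $z$ as above, against a complex measure of total variation at most $n^{1/4}$. Lemma~\ref{lem:proj} gives $\|K-QK\|_{(0,1)}\le Cn^{1/4}e^{-\pi\sqrt n/2}$.

Take the largest $n$ with $n+\lceil C_2\sqrt n\,\rceil\le M$. Then $\sqrt n\ge\sqrt M-C$, and Lemma~\ref{lem:stab}(b) gives the upper bound.

\subsection{Lower bound}

We construct a signed Gaussian mixture whose forward curve encodes $n$ nearly independent Gaussian variables. We make the mixture positive at a cost of only $O(\sqrt n)$ dimensions.

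Fix $\varepsilon\in(0,1/4)$ and let $n=\lceil M/(1-2\varepsilon)\rceil$, with $M$ large. Put
\[
\lambda_j=n^3e^{\pi(\sqrt n-\sqrt j)}\quad(1\le j\le n),\qquad R=n^4e^{\pi\sqrt n},\qquad\vartheta=\frac\pi4-\frac1{\sqrt n},\qquad m(z)=\frac{R\sqrt z}{z+R}.
\]
Write $b_j=b_{\lambda_j}$ and $B=\prod_jb_j$. Let $\mathcal C$ be the positively oriented boundary of $\{n^2\le|z|\le R,\ |\arg z|\le\vartheta\}$. Define
\[
F_1(t)=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{-zt}\,dz}{m(z)B(z)},\qquad\nu(dz)=\frac{|dz|}{2\pi|m(z)B(z)|}\quad\text{on }\mathcal C .
\]
By the residue theorem, $F_1$ is a real linear combination of the $\ee_{\lambda_j}$.

\paragraph{Step 1: the mass of $\nu$.}
We claim that $|z|^{1/2}/|B(z)|\le Cn^2e^{\pi\sqrt n/2}$ on $\mathcal C$. On the two arcs this holds because $|B|\ge(\frac{n-1}{n+1})^n\ge\frac19$. On the two segments, put $w=\pi\sqrt n-\log(|z|/n^3)$, which lies in $[-\log n,\pi\sqrt n+\log n]$. Lemma~\ref{lem:pot}, with $\alpha=\frac12+\frac2{\pi\sqrt n}$, gives $1/|B(z)|=e^{S(w)}\le Ce^{w_+/2}$. Since $|z|^{1/2}=n^{3/2}e^{(\pi\sqrt n-w)/2}$, the claim follows.

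On $\mathcal C$ we also have $|m(z)|\ge|z|^{1/2}/2$, and $\int_{\mathcal C}|dz|/|z|\le C\sqrt n$. Hence $\nu(\mathcal C)\le Cn^{5/2}e^{\pi\sqrt n/2}$.

\paragraph{Step 2: a kernel in $\Phi_\infty$.}
For $|\arg z|<\pi/4$ and $t\ge0$,
\begin{equation}\label{eq:levy}
e^{-zt}=\int_0^\infty e^{-xt^2}g_z(x)\,dx,\qquad g_z(x)=\frac z{2\sqrt\pi}\,x^{-3/2}e^{-z^2/(4x)} .
\end{equation}
For real $z$ this is the Laplace transform of the L\'evy distribution, and the general case follows by analytic continuation.

Let $\eta=\sqrt{\cos2\vartheta}\ge n^{-1/4}$. For $z\in\mathcal C$, let $a(z)$ be the largest power of two not exceeding $\eta|z|$. Then $\Re(z^2)\ge a(z)^2$ and $|z|\le2a(z)/\eta$, so $|g_z|\le(2/\eta)g_{a(z)}$. Define
\[
F_0(t)=\frac2\eta\int_{\mathcal C}e^{-a(z)t}\,\nu(dz),\qquad Z=2F_0(0),\qquad K=\frac{F_0+F_1}Z .
\]
The Gaussian mixing density of $F_1$ is real, and its modulus is at most the mixing density of $F_0$. Hence $|F_1|\le F_0$ and $K\in\Phi_\infty$. The function $a$ takes at most $C\sqrt n$ values, so $F_0$ is a sum of at most $C\sqrt n$ exponentials. All their rates are at least $a_*=n^{7/4}/2$. Together with Step~1, this gives
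\begin{equation}\label{eq:Z}
Z\le Cn^3e^{\pi\sqrt n/2},\qquad|F_1(t)|\le Ze^{-a_*t},\qquad0\le K(t)\le e^{-a_*t}.
\end{equation}

\paragraph{Step 3: test functions.}
Let $\psi_j$ and $\chi_j$ be the real functions in $L^2(0,\infty)$ whose Laplace transforms are, respectively, the $H^2$ functions
\[
\Psi_j(z)=m(z)\frac{\sqrt{2\lambda_j}}{z+\lambda_j}\prod_{l<j}b_l(z)\qquad\text{and}\qquad\frac{\sqrt{2\lambda_j}}{z+\lambda_j}\prod_{l>j}b_l(z).
\]
Apply Lemma~\ref{lem:proj} to the set $\{\lambda_l:l>j\}$. It shows that $\chi_n,\dots,\chi_1$ are, up to signs, the Gram--Schmidt orthonormalization of $\ee_{\lambda_n},\dots,\ee_{\lambda_1}$. We claim that
\begin{equation}\label{eq:allpass}
\int_0^\infty F_1(u+v)\psi_j(u)\,du=\chi_j(v),\qquad v\ge0 .
\end{equation}
Indeed, the left side equals $(2\pi i)^{-1}\int_{\mathcal C}\Theta_j(z)e^{-zv}dz$, where
\[
\Theta_j(z)=\frac{\Psi_j(z)}{m(z)B(z)}=\frac{\sqrt{2\lambda_j}}{z-\lambda_j}\prod_{l>j}\frac1{b_l(z)}=\sum_{l\ge j}\frac{r_l}{z-\lambda_l}
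\]
for some residues $r_l$. It therefore equals $\sum_lr_le^{-\lambda_lv}$, whose Laplace transform is $-\Theta_j(-z)$. This is the transform of $\chi_j$, because $b_l(-z)=1/b_l(z)$.

On the imaginary axis,
\[
|\Psi_j(i\omega)|=\frac{\sqrt{2\lambda_j|\omega|}}{|i\omega+\lambda_j|}\cdot\frac R{|i\omega+R|}\le\min\big(1,\sqrt2\,(R/|\omega|)^{3/2}\big).
\]
On each half-line, the first factor is unimodal, the second is monotone, and both are at most one. The argument of $\Psi_j(i\omega)$ has total variation at most $n\pi$ there. So $\omega\mapsto\Psi_j(i\omega)$ has total variation at most $Cn$. Fourier inversion and an integration by parts give
\begin{equation}\label{eq:psi}
|\psi_j(u)|\le C\min(R,n/u),\qquad\int_0^1|\psi_j(u)|\,du\le Cn^{3/2}.
\end{equation}

\paragraph{Step 4: the forward curve.}
Let $Y$ be the forward curve of $X$ at time $\ell$. Define $\mathcal T:L^2(\ell,1)\to\R^n$ by
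\[
(\mathcal Tf)_j=Z\int_0^{1-\ell}f(\ell+u)\psi_j(u)\,du .
\]
Since $Y_{\ell+u}=x_0+\int_0^\ell K(u+\ell-s)\sigma_s\,dW_s$, we can write $\mathcal TY=\xi+\zeta$. Here $\zeta$ is the contribution of $x_0$ and $F_0$, which lies in a fixed subspace of dimension at most $C\sqrt n$, and
\[
\xi_j=\int_0^\ell\tilde\chi_j(\ell-s)\sigma_s\,dW_s,\qquad\tilde\chi_j(v)=\int_0^{1-\ell}F_1(u+v)\psi_j(u)\,du .
\]
By \eqref{eq:Z}--\eqref{eq:psi}, we have $|\chi_j(v)|\le CZRe^{-a_*v}$ and $|\chi_j(v)-\tilde\chi_j(v)|\le CZRe^{-a_*(v+1-\ell)}$, where $ZR\le e^{C\sqrt n}$. Hence $\|\chi_j\|_{(1/n,\infty)}$ and $\|\chi_j-\tilde\chi_j\|_{(0,\infty)}$ tend to zero as $n\to\infty$, uniformly in $j$.

Put $\sigma_*=\sigma(\ell,x_0)$, which is nonzero by Lemma~\ref{lem:stab}(a). Since $\|K\|_{(0,1)}\to0$, the same lemma and the continuity of $\sigma$ give $\|\sigma_s-\sigma_*\|_{\LL}\to0$, uniformly for $s\in[\ell-1/n,\ell]$. Extend $W$ to negative times by an independent Brownian motion, and set
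\[
\gamma_j=\int_{-\infty}^\ell\chi_j(\ell-s)\,dW_s .
\]
Then $\gamma$ is a standard Gaussian vector in $\R^n$. It\^o's isometry and the three limits above give
\begin{equation}\label{eq:xi}
\E|\xi-\sigma_*\gamma|^2=o(n).
\end{equation}

\paragraph{Step 5: conclusion.}
Let $\hat X$ have memory $M$ at time $\ell$, with forward curve $\hat Y$. Then $\mathcal T\hat Y-\zeta$ lies in a fixed union $\mathcal V$ of at most $2^n$ linear subspaces. For large $n$, their dimension is at most $M+1+C\sqrt n\le(1-\varepsilon)n$.

The squared distance $\Delta$ from $\gamma$ to one such subspace is chi-squared with at least $\varepsilon n$ degrees of freedom. For a small $\delta>0$ depending only on $\varepsilon$,
\[
\mathbb P(\Delta\le\delta n)\le e^n\,\E e^{-\Delta/\delta}\le e^n(1+2/\delta)^{-\varepsilon n/2}\le4^{-n}.
\]
A union bound gives $\E\operatorname{dist}(\gamma,\mathcal V)^2\ge\delta n/2$. By \eqref{eq:xi}, for large $n$ and uniformly in $\hat X$,
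\[
\E|\mathcal TY-\mathcal T\hat Y|^2\ge\E\operatorname{dist}(\xi,\mathcal V)^2\ge\sigma_*^2\delta n/4 .
\]
On the other hand, by \eqref{eq:psi} and the inequalities of Jensen and Minkowski, each coordinate of $\mathcal TY-\mathcal T\hat Y$ has $\LL$ norm at most $CZn^{3/2}\Err(K,\hat X)$. With \eqref{eq:Z}, this gives
\[
\Es_M(K)\ge c_\varepsilon\,n^{-9/2}e^{-\pi\sqrt n/2}.
\]
Since $n=\lceil M/(1-2\varepsilon)\rceil$ and $\varepsilon$ is arbitrary, the lower bound follows.\qed

\section{Proof of Theorem~\ref{thm:sfbm}}\label{app:sfbm}

\subsection{Upper bound}

Extend $K$ by the constant $K(1)$ on $[1,\infty)$. The function $K-K(1)$ is continuous and convex on $[0,\infty)$, and vanishes on $[1,\infty)$. It is therefore a mixture of triangular functions (P\'olya, 1949):
\[
K=K(1)+\int_{[1,\infty)}f_r\,\mu(dr),\qquad f_r(t)=(1-rt)_+,
\]
where $\mu\ge0$ has mass $K(0)-K(1)\le1$.

Take $\Lambda$ as in Algorithm~\ref{algo}. Lemmas~\ref{lem:proj} and~\ref{lem:rho} give $\|1-Q1\|_{(0,1)}\le2\rho(0)\le CM^{-2}$. For $r\ge1$, Laplace inversion gives
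\[
f_r=\frac1{2\pi}\int_\R\frac{e^{1+iy}}{(1+iy)^2}\,\ee_{z(y)}\,dy,\qquad z(y)=r(1+iy).
\]
By Lemma~\ref{lem:proj}, $\ee_1f_r-P(\ee_1f_r)$ is the image under the isometry $U$ of the function
\[
t\longmapsto\frac{e^{-(1+r)t}}{2\pi}\int_\R\frac{e^{1+iy}B(1+z(y))}{(1+iy)^2}\,e^{-iryt}\,dy .
\]
We have $|B(1+z(y))|^2\le2r\rho(z(y))^2$ and $\theta(z(y))=(1+y^2)^{-1/2}$. Inequality \eqref{eq:QP}, Plancherel's theorem and Lemma~\ref{lem:rho} with $p=2$ now give
\[
\|f_r-Qf_r\|_{(0,1)}^2\le\frac Cr\int_\R\frac{|B(1+z(y))|^2}{(1+y^2)^2}\,dy\le C\int_\R\frac{dy}{(M+\sqrt{1+y^2})^4}\le CM^{-3}.
\]
Minkowski's inequality yields $\|K-QK\|_{(0,1)}\le CM^{-3/2}$, and Lemma~\ref{lem:stab}(b) proves the first claim.

\subsection{Lower bound}

Here the constants may depend on $H$ and $T$. Take $\tau=\min(\ell,T/2,1-T)$ and $I=(T,T+\tau)$ in Lemma~\ref{lem:mem}. The differences $t-s$ then lie in $(T/2,1)$. On this interval, in the sense of distributions, $K_{H,T}''=\kappa\delta_T+g$ with $\kappa=2H/T$ and $g$ bounded. Let $D:L^2(I)\to L^2(0,\tau)$ be the Hilbert--Schmidt operator with kernel $g(t-s)$.

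Fix $\phi\in C_c^\infty(0,1)$ with $\|\phi''\|_{(0,1)}=1$, and put $b=\|\phi\|_{(0,1)}$. For $h=\tau/n$ and $0\le k<n$, define
\[
\phi_k(t)=h^{-1/2}\phi\big((t-T)/h-k\big).
\]
The $\phi_k$ are orthogonal in $L^2(I)$ with common norm $b$, and the $h^2\phi_k''$ are orthonormal. Let $\Pi$ project onto the span of the latter. Two integrations by parts give
\[
A^*(h^2\phi_k'')=h^2\big(\kappa\,\phi_k(\cdot+T)+D\phi_k\big).
\]
Therefore
\[
\|\Pi A\|\le h^2b\,(\kappa+\|D\|),\qquad\|\Pi A\|_\HS\ge h^2b\,(\kappa\sqrt n-\|D\|_\HS).
\]
Take for $n$ a large constant multiple of $M$. Lemma~\ref{lem:mem} gives $\Es_M(K_{H,T})\ge cn^{-3/2}\ge cM^{-3/2}$.\qed

\end{document}
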